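# Integer Dimension and a Discrete Milnor Theorem for Graphs via Entropic Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete curvature is used to locate and repair bottlenecks in Graph Neural Networks (GNNs), which makes it important to know what a graph without negative curvature looks like. We prove that every infinite, connected, locally finite graph with non-negative weak entropic curvature has an *integer dimension* $k$: its spheres of radius $r$ have size comparable to $r^{k-1}$. No degree bound, symmetry or randomness is assumed, and $k$ is at most the minimum degree. The proof rests on a Dickson lemma for curved graphs: the geodesic order from any root has no infinite antichain. We also prove this lemma for bounded-degree graphs with non-negative Ollivier–Ricci curvature. Under either hypothesis, every group acting with finite stabilizers is finitely generated and virtually abelian. This gives a graph version of Milnor's conjecture, which is false for manifolds. Finally, we extend the expansion paradox from uniformly positive to asymptotically non-negative entropic curvature.

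## 1 Introduction

Curvature-based rewiring treats negative curvature as a defect of a message-passing graph and tries to remove it [1, 2]. Caich and Abbahaddou [1] pursue this idea with the weak entropic curvature $\kappa_w$, a two-hop quantity that comes from the work of Samson and Rapaport [3, 4]. They ask whether a large graph can be sparse, be a good expander, and satisfy $\kappa_w\ge0$. Their *expansion paradox*, modelled on a theorem of Salez [5], addresses the case $\kappa_w\ge a>0$.

Failure of expansion says little about a graph. *The underlying question is which large-scale geometries a non-negative two-hop curvature allows.* Recent work on other curvatures bounds volume growth from above by a polynomial when degrees are bounded [6, 7, 8]. Such bounds leave room for fractional or oscillating growth exponents, and fractional exponents do occur on manifolds.

We show that entropic curvature excludes both. The reason is arithmetic. Curvature makes the number of ways to extend a geodesic a supermartingale, and this number is an integer. Its minimum is therefore attained, and from a minimizer onwards the curvature inequality is an equality.

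The paper establishes the following.

- **A Dickson Lemma for Curved Graphs (Section 3):** Under non-negative entropic curvature, or non-negative Ollivier–Ricci curvature with bounded degree, the geodesic order is a well-quasi-order (Theorem 3.3).
- **Integer Dimension (Section 4):** If $\kappa_w\ge0$, balls grow like $r^k$ for an integer $k$, with sharp bounds on $k$ (Theorem 4.2). This is the main result.
- **The Expansion Paradox at Curvature Zero (Section 4):** Sparse graphs with asymptotically non-negative $\kappa_w$ have an integer dimension around most vertices and do not expand (Theorem 4.3).
- **A Discrete Milnor Theorem (Section 5):** Under either curvature hypothesis, groups acting with finite stabilizers, and in particular fundamental groups, are finitely generated and virtually abelian (Theorem 5.1).

## 2 Background and Related Work

**Ricci Curvature.** Lott–Villani and Sturm define lower Ricci bounds through convexity of entropy along optimal transport [9, 10]. Non-negative Ricci curvature bounds the volume growth of a manifold, but does not make the exponent an integer: a paraboloid of revolution has area growth $r^{3/2}$. Milnor conjectured that complete manifolds with non-negative Ricci curvature have finitely generated fundamental groups [11]. Bruè, Naber and Semola disproved this [12]. Even when finitely generated, these groups need not be virtually abelian [13].

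**Graph Curvatures.** Salez ruled out sparse expanders with non-negative Ollivier–Ricci [14] or Bakry–Émery curvature [5]. For bounded-degree graphs, Guo, Huang and Huang proved volume doubling under the Bakry–Émery condition [7], and Bai, Cheng and Hua proved polynomial growth under Ollivier's condition [6]. Brena, Hutchcroft and Münch [8], together with Brena and Bruè [15], showed that *transitive* graphs of non-negative Ollivier–Ricci curvature are quasi-isometric to $\mathbb Z^k$, and that groups with such a Cayley graph are virtually abelian. Our results need no transitivity.

**Growth of Commutative Semigroups.** Khovanskii proved that iterated sumsets in a commutative semigroup have eventually polynomial size [16]. Nathanson and Ruzsa gave a proof through Dickson's lemma, which says that $\mathbb N^k$ has no infinite antichain [17]. We borrow this strategy, and the Noetherian induction behind Hilbert polynomials, with curvature in place of commutativity. Orienting a graph along geodesics to study entropy goes back to Hillion [18].

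**Receptive Fields.** After $r$ message-passing layers, the representation of a node depends on its ball of radius $r$. The growth of balls thus measures how many inputs must be compressed into one vector.

## 3 Entropic Curvature and the Geodesic Order

**Notations and Assumptions.** Unless stated otherwise, $\mathcal G=(\mathcal V,\mathcal E)$ is simple, connected and locally finite, with graph distance $d$. We write $B_r(x)$ and $S_r(x)$ for balls and spheres. For $y\in S_2(x)$, the set of common neighbors of $x$ and $y$ is $M(x,y)$. As in [1], we use the counting measure and unit jump rates.

**Definition 3.1 (Weak Entropic Curvature [1, 4]).** Set $\kappa_w(x)=-2\log H(x)$, where
$$H(x)=\sup_\alpha\sum_{y\in S_2(x)}|M(x,y)|\prod_{v\in M(x,y)}\alpha(v)^{2/|M(x,y)|}$$
and $\alpha$ ranges over probability vectors on $S_1(x)$.

By homogeneity, $\kappa_w\ge0$ means that for every $x$ and every $\alpha:S_1(x)\to[0,\infty)$,
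$$\sum_{y\in S_2(x)}|M(x,y)|\prod_{v\in M(x,y)}\alpha(v)^{2/|M(x,y)|}\le\Big(\sum_v\alpha(v)\Big)^2.\tag{1}$$

**Example 1 (Lattices and Orthants).** In a Cayley graph of an abelian group, $v\mapsto x+y-v$ permutes $M(x,y)$. By the AM–GM inequality, the term of $y$ in (1) is at most $\sum_{v\in M(x,y)}\alpha(v)\alpha(x+y-v)$. Summing over $y$ gives $\kappa_w\ge0$. The orthant $\mathbb N^k$ also has $\kappa_w\ge0$, because its midpoint sets are those of $\mathbb Z^k$.

Let $P$ be the lazy simple random walk, which stays put with probability $1/2$. The graph has *non-negative Ollivier–Ricci curvature* if $W_1(P(x,\cdot),P(y,\cdot))\le1$ for all $x\sim y$. In that case $Pg$ is 1-Lipschitz whenever $g$ is.

**Definition 3.2 (Geodesic Order).** Fix a root $o$ and put $|x|=d(o,x)$. Write $x\to y$ if $x\sim y$ and $|y|=|x|+1$. Write $x\preceq y$ if a directed path leads from $x$ to $y$, that is, if $|y|=|x|+d(x,y)$. A set $X\subseteq\mathcal V$ is *convex* if $x\preceq v\preceq y$ with $x,y\in X$ implies $v\in X$. We put $X_n=X\cap S_n(o)$.

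**Theorem 3.3 (Dickson Lemma for Curved Graphs).** *Suppose that one of the following holds:*

- **(E)** *$\kappa_w\ge0$ at every vertex;*
- **(O)** *$\mathcal G$ has bounded degree and non-negative Ollivier–Ricci curvature.*

*Then, for every root, $(\mathcal V,\preceq)$ has no infinite antichain.*

*Proof.* See Appendix B. ∎

Thus any infinite set of vertices contains two distinct vertices, one of which lies on a shortest path from $o$ to the other. For $\mathbb N^k$ rooted at the origin, this is Dickson's lemma.

## 4 Integer Dimension and the Expansion Paradox

We write $a_n\asymp b_n$ if the ratio lies between two positive constants for all large $n$.

**Definition 4.1 (Dimension).** A finite set has dimension $0$. A set $X\subseteq\mathcal V$ has dimension $k\in\{1,2,\dots\}$ if $|X_n|\asymp n^{k-1}$.

**Theorem 4.2 (Integer Dimension).** *Let $\mathcal G$ be infinite, connected and locally finite, with $\kappa_w\ge0$. There is an integer $k\ge1$ such that, for every vertex $o$,*
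$$|S_r(o)|\asymp r^{k-1}\qquad\text{and}\qquad|B_r(o)|\asymp r^k.$$
*It satisfies*
$$k\le\min_x\deg(x)\qquad\text{and}\qquad 2k\le\sup_x\deg(x).$$
*Moreover, for every root, every convex subset of $\mathcal V$ has an integer dimension.*

*Proof.* See Appendix C. ∎

The two bounds on $k$ are attained by $\mathbb N^k$ and $\mathbb Z^k$, respectively. By the first, a single vertex of degree three forces at most cubic growth, whatever the other degrees are. The last assertion applies, for example, to the set of nodes that can reach $o$ by a shortest path through a given edge.

**Consequences for Rewiring.** Adding edges only between vertices at bounded distance changes the metric by a bounded factor, so it preserves the property $|B_r(o)|\asymp r^k$. If an infinite graph has no integer growth exponent, no such rewiring achieves $\kappa_w\ge0$, even with an unlimited edge budget.

Since Theorem 4.2 needs no degree bound, it transfers to finite graphs under the sparsity condition of [1, 5].

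**Theorem 4.3 (Expansion Paradox at Curvature Zero).** *Let $\mathcal G_n$ be finite graphs, not necessarily connected, with*
$$\sup_n\frac1{|\mathcal V_n|}\sum_{x\in\mathcal V_n}\deg(x)\log\deg(x)<\infty.$$
*Suppose that, for each $\eta>0$, only $o(|\mathcal V_n|)$ vertices have $\kappa_w(x)<-\eta$.*

*(a) For every $\varepsilon>0$ and every function $R:\mathbb N\to\mathbb N$, there is $C_0$ such that the following holds for all large $n$. For all but $\varepsilon|\mathcal V_n|$ vertices $x$, there are integers $0\le k\le\deg(x)$ and $1\le C\le C_0$ with*
$$C^{-1}r^k\le|B_r(x)|\le Cr^k\qquad(1\le r\le R(C)).$$

*(b) For every $\rho<1$, the proportion of eigenvalues of the lazy walk on $\mathcal G_n$ that exceed $\rho$ has positive lower limit.*

*Proof.* See Appendix D. ∎

The function $R$ may grow arbitrarily fast, so (a) identifies the dimension over a range of radii far larger than the constant $C$.

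## 5 Curvature and Symmetry

Let $\pi_1(\mathcal G)$ be the fundamental group of the complex obtained by filling every cycle of length at most five. Hehl and Münch used such a complex to bound first Betti numbers under Ollivier's condition [19].

**Theorem 5.1 (Discrete Milnor Theorem).** *Assume (E) or (O). Every group acting on $\mathcal G$ by automorphisms with finite vertex stabilizers is finitely generated and has a finite-index subgroup isomorphic to $\mathbb Z^j$ for some $j\ge0$. The same holds for $\pi_1(\mathcal G)$. Under (E), $j\le\min_x\deg(x)$ in both cases.*

*Proof.* See Appendix E. ∎

The action may have infinitely many orbits, and finite generation is part of the conclusion. For a group acting on its own Cayley graph under (O), we recover the theorem of [8, 15].

## 6 Conclusion

Non-negative entropic curvature is much more restrictive on graphs than non-negative Ricci curvature is on manifolds. It makes the growth exponent an integer and forces discrete symmetry groups to be virtually lattices. A rewiring method that removes all negative entropic curvature therefore produces receptive fields that grow like those of a grid. Appendix F describes the limits of these results.

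## Appendix A. A Minimum Principle for Weak Entropic Curvature

A subset $A\subseteq X$ is an *up-set of $X$* if $a\in A$, $x\in X$ and $a\preceq x$ imply $x\in A$. *Down-sets* are defined symmetrically. Up-sets and down-sets of a convex set are convex. For $x\in X$, let $d_X^+(x)$ and $d_X^-(x)$ be the numbers of out-neighbors and in-neighbors of $x$ that lie in $X$.

Taking $\alpha$ in (1) to be the indicator of a set $N\subseteq S_1(x)$ gives
$$\sum_{y\in S_2(x):\,M(x,y)\subseteq N}|M(x,y)|\le|N|^2.\tag{2}$$

**Lemma A.1.** *Assume (E). Let $X$ be non-empty and convex, and let $\operatorname{Reg}(X)$ be the set of minimizers of $d_X^+$.*

*(a) For $x\in X$,*
$$\sum_{v\in X:\,x\to v}d_X^+(v)\le d_X^+(x)^2,\qquad\sum_{v\in X:\,v\to x}d_X^-(v)\le d_X^-(x)^2.$$

*(b) $\operatorname{Reg}(X)$ is a non-empty up-set of $X$.*

*(c) If $x\in\operatorname{Reg}(X)$, $x\preceq y$ and $y\notin X$, then there is $y'\notin X$ with $x\to y'\preceq y$.*

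*Proof.* If $x\to v\to y$, then $d(x,y)=2$, and every $v'\in M(x,y)$ satisfies $x\to v'\to y$.

(a) Let $N$ be the set of out-neighbors of $x$ in $X$. The first sum counts the directed two-step paths from $x$ in $X$. By convexity, an endpoint $y$ of such a path has $M(x,y)\subseteq N$ and is counted $|M(x,y)|$ times. Now apply (2). Reversing the arrows gives the second inequality.

(b) The minimum $c$ is attained, since $d_X^+$ takes non-negative integer values. At a minimizer, the first sum in (a) has $c$ terms, each at least $c$. All of them therefore equal $c$.

(c) Choose $y'$ minimal in $\{v\notin X:x\preceq v\preceq y\}$. Suppose that $|y'|\ge|x|+2$, and take a directed path from $x$ ending in $u\to v\to y'$. By minimality $u\in X$, so $u\in\operatorname{Reg}(X)$.

Apply (2) at $u$, with $N$ the set of its out-neighbors in $X$. By (b), the endpoints of directed two-step paths in $X$ already contribute $c^2=|N|^2$. Hence $M(u,y')\not\subseteq N$. This gives $v'\notin X$ with $u\to v'\to y'$, contradicting minimality. ∎

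## Appendix B. Proof of Theorem 3.3

Suppose that $(a_i)$ is an infinite antichain. By a diagonal argument, pass to a subsequence such that each vertex lies below either finitely many $a_i$ or all but finitely many. Let $D$ be the set of vertices of the second kind. It is a down-set that contains $o$ and contains no $a_i$.

For $z\in D$, let $A_z$ be the up-set of $\mathcal V$ generated by the neighbors of $z$ outside $D$. There are finitely many such neighbors, and each lies below finitely many $a_i$. Therefore
$$\text{for every }z\in D\text{ there is }i\text{ with }z\preceq a_i\text{ and }a_i\notin A_z.\tag{3}$$

**Case (E).** For $z\in\operatorname{Reg}(D)$, statement (3) contradicts Lemma A.1(c).

**Case (O).** We use a potential of Bai, Cheng and Hua [6]. Let $f(x)=|x|$, and for an up-set $A$ of $\mathcal V$ put
$$q_A=f-P(f-\mathbf 1_A).$$
The function $f-\mathbf 1_A$ increases by $0$ or $1$ along a directed edge, and changes by at most $1$ along an edge within a sphere. It is thus 1-Lipschitz, and so is its image under $P$. Hence $q_A(x)\le q_A(y)$ whenever $x\to y$. Also $-1\le q_A\le2$.

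Let $p=1/(2\sup_x\deg x)$ and $D^c=\mathcal V\setminus D$. Choose $z\in D$ with
$$q_{D^c}(z)>\sup_Dq_{D^c}-p.$$
We have $A_z\subseteq D^c$, and these sets agree on $B_1(z)$. So $q_{A_z}(z)=q_{D^c}(z)$.

Take $a_i$ as in (3). A directed path from $z$ to $a_i$ avoids the up-set $A_z$. Let $v\to y$ be its first step out of $D$. Then $y\in D^c\setminus A_z$, and
$$q_{D^c}(v)\ge q_{A_z}(v)+p\ge q_{A_z}(z)+p=q_{D^c}(z)+p.$$
This contradicts the choice of $z$. ∎

## Appendix C. Proof of Theorem 4.2

Throughout this appendix we assume (E) and fix the root.

### C.1 Noetherian Induction

A non-empty set $X$ is *directed* if any two of its elements have a common upper bound in $X$. A *tail* of a directed set is a non-empty up-set of it. Tails are directed, finite intersections of tails are tails, and a tail of a tail is a tail.

Only finitely many vertices lie below a given vertex. So an infinite directed set has no maximal element, and its tails are infinite.

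**Lemma C.1.** *Let $X\subseteq\mathcal V$.*

*(a) There is no infinite strictly decreasing sequence of down-sets of $X$.*

*(b) If $X$ is non-empty and not directed, it is the union of two proper down-sets.*

*(c) $X$ is a finite union of directed down-sets.*

*Proof.* These are standard properties of well-quasi-orders.

(a) Given such a sequence $(D_i)$, choose $x_i\in D_i\setminus D_{i+1}$. These vertices are distinct, so along a subsequence $|x_i|$ is strictly increasing. For $i<j$, the relation $x_i\preceq x_j$ would put $x_i$ in $D_j$, which is impossible. The subsequence is thus an antichain, contrary to Theorem 3.3.

(b) If $x$ and $y$ have no common upper bound in $X$, take $\{v\in X:x\not\preceq v\}$ and $\{v\in X:y\not\preceq v\}$.

(c) Otherwise, by (a), there is a minimal down-set of $X$ with no such decomposition. It is non-empty and not directed, so (b) contradicts its minimality. ∎

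**Lemma C.2 (Tails Are Reached in Bounded Time).** *Let $X$ be convex and directed, with a tail $T$. There is $\ell$ such that every $x\in X$ has a directed path of length at most $\ell$ ending in $T$.*

*Proof.* By Lemma C.1(a), we may assume that the statement holds for every tail of every proper directed down-set of $X$. Write
$$X\setminus T=J_1\cup\dots\cup J_m,$$
where the $J_i$ are directed down-sets and none contains another. Then
$$T_i=\operatorname{Reg}(J_i)\cap\bigcap_{j\ne i}(J_i\setminus J_j)$$
is a tail of $J_i$, so it is reached from $J_i$ in bounded time.

Let $x\in T_i$. As $X$ is directed, $x\preceq y$ for some $y\in T$. Lemma A.1(c), applied to $J_i$, gives $y'\notin J_i$ with $x\to y'\preceq y$. By convexity $y'\in X$. For $j\ne i$ we have $y'\notin J_j$, since $J_j$ is a down-set that does not contain $x$. Hence $y'\in T$, and one more step suffices. ∎

### C.2 Geodesics Cannot Branch Faster Than They Merge

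The next proof extracts a Bakry–Émery-type gradient estimate from (1). It then passes from the Liouville property to sublinear entropy, as in [5, 20].

**Lemma C.3.** *Let $W$ be non-empty and convex. If $d_W^+=c\ge1$ and $d_W^-\le b$ everywhere on $W$, then $c\le b$.*

*Proof.* Let $(\xi_i)$ be the walk that moves to a uniformly chosen out-neighbor in $W$, and let $Q$ be its transition operator. Start it at $x\in W$. Given $\xi_2=y$, the vertex $\xi_1$ is uniform on $M(x,y)$.

**Step 1: A gradient estimate.** Let $\psi$ be a real function on the out-neighbors of $x$ in $W$. In (1), take $\alpha=e^{t\psi}$ on these vertices and $\alpha=0$ elsewhere. Dividing by $c^2$ gives
$$\mathbb E\exp\big(2t\,\mathbb E[\psi(\xi_1)\mid\xi_2]\big)\le\big(\mathbb E\,e^{t\psi(\xi_1)}\big)^2.$$
Centering $\psi$ and comparing the terms of order $t^2$ yields
$$\operatorname{Var}\mathbb E[\psi(\xi_1)\mid\xi_2]\le\tfrac12\operatorname{Var}\psi(\xi_1).$$
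Now take $\psi=Q\varphi$ for any $\varphi:W\to\mathbb R$. By Cauchy–Schwarz,
$$\operatorname{Var}\psi(\xi_1)=\operatorname{Cov}\big(\mathbb E[\psi(\xi_1)\mid\xi_2],\varphi(\xi_2)\big)\le\Big(\tfrac12\operatorname{Var}\psi(\xi_1)\operatorname{Var}\varphi(\xi_2)\Big)^{1/2}.$$
Thus $2\operatorname{Var}Q\varphi(\xi_1)\le\operatorname{Var}\varphi(\xi_2)$. By the law of total variance,
$$\operatorname{Var}Q\varphi(\xi_1)\le\mathbb E\operatorname{Var}\big(\varphi(\xi_2)\mid\xi_1\big).\tag{4}$$

**Step 2: The walk forgets its first step.** Let $0\le\varphi\le1$, and consider the martingale $Y_i=Q^{n-i}\varphi(\xi_i)$ for $0\le i\le n$. Applying (4) at $\xi_{i-1}$ to $Q^{n-i-1}\varphi$ shows that $\mathbb E(Y_i-Y_{i-1})^2$ is non-decreasing in $i$. These $n$ numbers sum to at most $1$, so $\mathbb E(Y_1-Y_0)^2\le1/n$.

Let $\mu$ be the law of $\xi_n$, and let $\mu_v$ be its law given $\xi_1=v$. Each possible $v$ has probability $1/c$. Taking $\varphi$ to be an indicator, we obtain
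$$\|\mu_v-\mu\|_{\rm TV}\le\sqrt{c/n}.$$

**Step 3: Entropy.** Since $\mu_v\le c\mu$ and $\log s\le s-1$,
$$\mathrm{KL}(\mu_v\|\mu)\le\sum_{y:\,\mu_v(y)>\mu(y)}\frac{\mu_v(y)}{\mu(y)}\big(\mu_v(y)-\mu(y)\big)\le\frac{c^{3/2}}{\sqrt n}.$$
Let $h_n\le n\log c$ be the supremum, over starting points, of the Shannon entropy of $\xi_n$. The entropy of $\mu$ is the average entropy of the $\mu_v$ plus the average of $\mathrm{KL}(\mu_v\|\mu)$. Hence $h_n\le h_{n-1}+c^{3/2}n^{-1/2}$, and $h_n=O(\sqrt n)$.

On the other hand, at most $b^n$ directed paths of length $n$ in $W$ end at a given vertex. So $\mu(y)\le(b/c)^n$ for all $y$, which gives $h_n\ge n\log(c/b)$. Therefore $c\le b$. ∎

### C.3 Regular Cores

A *core of degree $c\ge1$* is a pair $(W,U)$, where $W$ is convex and directed, $U$ is a tail of $W$, and
$$d_W^+=c\ \text{ on }W,\qquad d_W^-\le c\ \text{ on }W,\qquad d_W^-=c\ \text{ on }U.$$

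**Lemma C.4.** *Let $X$ be infinite, convex and directed. There are tails $U\subseteq W$ of $X$ and an integer $c\ge1$ such that one of the following holds:*

*(i) $d_W^+=c$ on $W$, and $d_W^-\ge c+1$ on $U$;*

*(ii) $(W,U)$ is a core of degree $c$.*

*Proof.* Let $c=\min d_X^+$. Since $X$ is convex and has no maximal element, $c\ge1$. By Lemma A.1(b), $\operatorname{Reg}(X)$ is a tail of $X$, and $d_W^+=c$ on every tail $W$ of $\operatorname{Reg}(X)$. For such $W$, set
$$\beta(W)=\sup\{j:\ d_W^-\ge j\text{ on some tail of }W\}.$$
If some $\beta(W)$ exceeds $c$, then (i) holds. Otherwise let $b\le c$ be the minimum of $\beta$, attained at $W_0$. Choose tails $W_2\subseteq W_1\subseteq W_0$ with
$$d^-_{W_0}\ge b\ \text{ on }W_1,\qquad d^-_{W_1}\ge b\ \text{ on }W_2.$$
The set $F=\{y\in W_0:d^-_{W_0}(y)\le b\}$ meets every tail of $W_0$, because $\beta(W_0)=b$.

Let $y\in F\cap W_2$. Then
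$$b\le d^-_{W_1}(y)\le d^-_{W_0}(y)\le b.$$
So $y$ has exactly $b$ in-neighbors in $W_0$, and they all lie in $W_1$. Each of them has $d^-_{W_0}\ge b$, while by Lemma A.1(a) these $b$ values sum to at most $b^2$. Hence all these in-neighbors belong to $F$.

Every $x\in W_2$ lies below some $y\in F\cap W_2$, since the elements of $W_2$ above $x$ form a tail. A directed path from $x$ to $y$ stays in $W_2$. Following it backwards from $y$ shows that $x\in F$.

Put $W=W_2$. We have shown that $d_W^-\le b$ on $W$, so $b=c$ by Lemma C.3. As $\beta(W)\ge b$, there is a tail $U$ on which $d_W^-=c$. This is (ii). ∎

### C.4 Counting

**Lemma C.5.** *Every convex set $X$ has a dimension $k$. If $k\ge1$, there is a core $(W,U)$ of degree at least $k$ with $W\subseteq X$.*

*Proof.* Suppose not. By Lemma C.1(a), choose a counterexample $X$ for which the down-set of $\mathcal V$ generated by $X$ is minimal. A proper down-set $X'$ of $X$ generates a strictly smaller down-set of $\mathcal V$, because that down-set meets $X$ only in $X'$. So the lemma holds for every convex subset of a proper down-set of $X$.

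The set $X$ is infinite. It is also directed, by Lemma C.1(b), since the conclusion of the lemma passes to finite unions. Take $U$, $W$ and $c$ from Lemma C.4, and put
$$Y=X\setminus U,\qquad Z=W\setminus U.$$
The lemma holds for both $Y$ and $Z$.

**Case (i).** Counting the directed edges of $W$ that end in $U_{n+1}$ gives
$$(c+1)|U_{n+1}|\le c|U_n|+c|Y_n|.$$
If $Y$ were finite, the integers $|U_n|$ would tend to zero, although $U$ is infinite. So $Y$ has dimension $k\ge1$. Iterating the inequality gives $|U_n|=O(n^{k-1})$. Hence $X$ has dimension $k$, and $Y$ supplies the required core.

**Case (ii).** Let $e_n$ be the number of edges from $Z_n$ to $U_{n+1}$. The same count now gives the identity
$$c|U_{n+1}|=c|U_n|+e_n.$$
The minimal elements of $W$ have $d_W^-=0$, so they lie in $Z$. In particular $Z\ne\emptyset$ and $U_0=\emptyset$. Thus
$$c|U_n|=\sum_{i<n}e_i.\tag{5}$$

Clearly $e_n\le c|Z_n|$. Conversely, by Lemma C.2, each vertex of $Z$ has a directed path of length at most $\ell$ in $W$ whose last edge goes from $Z$ to $U$. Since $d_W^-\le c$,
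$$|Z_n|\le\sum_{j=0}^{\ell-1}c^je_{n+j}.$$
Let $m$ be the dimension of $Z$. Then $\sum_{i\le n}|Z_i|\asymp n^m$, including when $m=0$. The two estimates and (5) give $|U_n|\asymp n^m$. So $U$ has dimension $m+1$, and $X$ has dimension $\max(\dim Y,m+1)$.

It remains to show that $c\ge m+1$, for then either $Y$ or $(W,U)$ supplies the required core. This is clear if $m=0$. If $m\ge1$, there is a core $(W',U')$ of degree $c'\ge m$ with $W'\subseteq Z$. If $c'\ge c$, then $W'$ contains all out-neighbors in $W$ of each of its vertices. It is then a tail of $W$ disjoint from the tail $U$, which is impossible. Hence $c>c'\ge m$.

In both cases $X$ is not a counterexample. ∎

*Proof of Theorem 4.2.* Lemma C.5 proves the assertion on convex sets. Applied to $\mathcal V$, it gives $|S_r(o)|\asymp r^{k-1}$, and hence $|B_r(o)|\asymp r^k$. The last relation shows that $k$ does not depend on $o$.

Let $(W,U)$ be a core of degree $c\ge k$. A vertex of $U$ has at least $2c$ neighbors, so $2k\le\sup_x\deg(x)$.

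Let $D$ be the down-set of $\mathcal V$ generated by $W$. It is directed, and $W$ is a tail of $D$ by convexity. So $d_D^+=c$ on $W$. The tails $W$ and $\operatorname{Reg}(D)$ intersect, which gives
$$k\le c=\min_Dd_D^+\le d_D^+(o)\le\deg(o).$$
The root was arbitrary, so $k\le\min_x\deg(x)$. ∎

## Appendix D. Proof of Theorem 4.3

We follow the local limit method of [5], using two published facts.

- Finite graphs with uniformly integrable degrees have a subsequence that converges locally to a locally finite unimodular random rooted graph [21, Theorem 3.1].
- In a unimodular random graph, a property that holds almost surely at the root holds almost surely at every vertex [22, Lemma 2.3].

The sparsity assumption gives uniform integrability. The value $\kappa_w(x)$ depends only on $B_2(x)$, so every subsequential limit $(\mathcal G,o)$ has $\kappa_w(o)\ge0$ almost surely. Hence it satisfies (E) almost surely. By Theorem 4.2, there are almost surely integers $k\le\deg(o)$ and $C$ such that
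$$C^{-1}r^k\le|B_r(o)|\le Cr^k\qquad\text{for all }r\ge1,\tag{6}$$
where $k=0$ if the limit is finite.

(a) Otherwise there are $n_j\to\infty$ such that more than $\varepsilon|\mathcal V_{n_j}|$ vertices fail the condition with $C_0=j$. Pass to a convergent subsequence. By (6), for some fixed $C_1$, the limiting root satisfies the condition with $C_0=C_1$ with probability greater than $1-\varepsilon$. This event depends on a ball of fixed radius. So more than a fraction $1-\varepsilon$ of the vertices of $\mathcal G_{n_j}$ satisfy it for large $j$, a contradiction.

(b) It suffices to consider a convergent subsequence. We let the walk stay put at isolated vertices. The empirical spectral measures converge weakly to the probability measure $\nu$ on $[0,1]$ with moments $\mathbb E\,P^t(o,o)$. If $o$ is not isolated, reversibility and Cauchy–Schwarz give
$$P^{2t}(o,o)\ge\frac{\deg(o)}{\sum_{y\in B_t(o)}\deg(y)}\ge|B_{t+1}(o)|^{-2}.$$
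If $o$ is isolated, $P^{2t}(o,o)=1$. With positive probability, (6) holds for some fixed $k$ and $C$. The moments of $\nu$ therefore do not decay exponentially, so $\nu((\rho,1])>0$ for every $\rho<1$. The Portmanteau theorem completes the proof. ∎

## Appendix E. Proof of Theorem 5.1

Let $\Gamma$ act with finite stabilizers, and put $\|\gamma\|=d(o,\gamma o)$.

**Step 1: Finite generation.** This step is in the spirit of Gromov's short-basis argument. By Theorem 3.3, the set $\Gamma o\setminus\{o\}$ has finitely many minimal elements. Let $\Sigma$ consist of all $s\in\Gamma$ such that $so$ is one of these elements or equals $o$. The set $\Sigma$ is finite.

If $\gamma o\ne o$, there is $s\in\Sigma$ with $o\ne so\preceq\gamma o$. Then
$$\|s^{-1}\gamma\|=\|\gamma\|-\|s\|<\|\gamma\|.$$
By induction, $\Sigma$ generates $\Gamma$, and word length satisfies
$$|\gamma|_\Sigma\le\|\gamma\|+1.\tag{7}$$
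The same argument applies to every subgroup of $\Gamma$, with its own finite generating set.

**Step 2: Commutativity.** Balls in $\mathcal G$ have at most polynomial growth. Under (E) this is Theorem 4.2. Under (O) it is [6, Theorem 1.2], which gives $|B_r(o)|\le C_\Delta r^{\lfloor3\Delta/2\rfloor-2}$ for $r\ge1$ when all degrees are at most $\Delta$, where $\Delta\ge2$.

Since $\|\gamma\|\le C|\gamma|_\Sigma$ and stabilizers are finite, $\Gamma$ has polynomial growth. By Gromov's theorem [23] it is virtually nilpotent, so it has a torsion-free nilpotent subgroup $N$ of finite index.

If $N$ is not abelian, the last non-trivial term of its lower central series contains a commutator $z=[a,b]\ne1$, which is central in $N$. Then $z^{n^2}=[a^n,b^n]$, so $\|z^{n^2}\|=O(n)$. But (7), applied to $\langle z\rangle\cong\mathbb Z$, gives
$$n^2\le C'\big(\|z^{n^2}\|+1\big).$$
This is a contradiction, so $N\cong\mathbb Z^j$. Under (E), comparing the growth of $N$ with that of $\mathcal G$ gives $j\le k\le\min_x\deg(x)$, where $k=0$ if $\mathcal G$ is finite.

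**Step 3: The fundamental group.** Let $\widetilde{\mathcal G}$ be the 1-skeleton of the universal cover of the filled complex. It has the same degrees as $\mathcal G$, and $\pi_1(\mathcal G)$ acts freely on it. Every closed walk of length at most five in $\mathcal G$ lifts to a closed walk.

Closed walks of length at most four show that the covering map induces bijections on spheres of radius two and on midpoint sets. So it preserves $\kappa_w$.

Now lift an edge $xy$ together with $B_1(x)$ and $B_1(y)$, and let $x'\in B_1(x)$ and $y'\in B_1(y)$. If $d(x',y')\le2$, a shortest path from $x'$ to $y'$ closes up through $y$ and $x$ in at most five steps. The lifts of $x'$ and $y'$ are then at distance $d(x',y')$. In every case they are at distance at most three. Optimal couplings therefore lift at no extra cost.

Thus $\widetilde{\mathcal G}$ inherits (E) or (O), and Steps 1 and 2 apply. ∎

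## Appendix F. Limitations and Open Directions

**(L1) The reference measure.** Theorem 4.2 uses unit jump rates, and some restriction on the weights is necessary. On $\mathbb N$ with a measure $\mathfrak m$ and rates $\sqrt{\mathfrak m(y)/\mathfrak m(x)}$, the weighted curvature of [1] is non-negative whenever $\mathfrak m$ is log-concave. For any real $a\ge0$, the choice $\mathfrak m(n)=(n+1)^a$ gives balls of measure comparable to $r^{a+1}$.

**(L2) Constants.** The constants in Theorem 4.2 depend on the graph and the root, and the proof does not bound them. They cannot depend on the degree alone. The product of $\mathbb Z$ with a cycle of length $L$ has dimension one, but grows quadratically up to radius $L/2$.

**(L3) Ollivier–Ricci curvature.** Under (O) we prove Theorems 3.3 and 5.1. We do not prove integer dimension in that setting, because our counting argument uses inequality (1).

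**Open directions.** Under (E), is $|B_r(o)|$ eventually equal to a polynomial in $r$, as in Khovanskii's theorem? Does (O) also force an integer growth exponent?
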